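\documentclass[10pt,a4paper]{article}
\usepackage[margin=2.2cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\E}[1]{\langle #1\rangle}
\newcommand{\Var}[1]{\mathrm{Var}[#1]}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\T}{^{\mathsf T}}
\newcommand{\one}{\mathbf 1}
\newcommand{\cA}{\mathcal A}
\newcommand{\cB}{\mathcal B}
\newcommand{\cN}{\mathcal N}
\newcommand{\cV}{\mathcal V}
\newcommand{\cX}{\mathcal X}
\newcommand{\cY}{\mathcal Y}

\newtheorem{theorem}{\textsc{Theorem}}
\newtheorem{lemma}[theorem]{\textsc{Lemma}}
\newtheorem{corollary}[theorem]{\textsc{Corollary}}
\theoremstyle{definition}
\newtheorem{definition}{\textsc{Definition}}
\renewcommand{\thetheorem}{S\arabic{theorem}}
\renewcommand{\thedefinition}{S\arabic{definition}}
\renewcommand{\thesubsection}{Supp.~\arabic{subsection}}

\title{Exact limits of inferring collective dynamics\\ from a vanishing fraction of a linear network}
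\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\noindent{\bfseries\boldmath
Large networks can be recorded only in small part. We determine what such a recording reveals about a stable linear autoregressive network with arbitrary wiring, under fixed bounds on its power spectrum, fourth moments and mixing. Let $n$ random units out of $N$ be recorded for $T$ steps, with $T$ between a power of $N$ and $\exp(N^{o(1)})$, and write $n\min(n,T)=N^{2\gamma}$. We find the limit of the minimax error for every bounded, intensive, rotation-invariant property that is uniformly continuous under damping. For $r<1/(1-\gamma)<r+1$, it equals the distance of the property from the affine span of the normalized traces of products of at most $r$ lagged covariance matrices. The error therefore falls in steps, at $n=N^{1/2},N^{2/3},N^{3/4},\dots$ for long recordings, and recording for more than $n$ steps does not lower its limit. If the coupling does not vanish and the mean noise variance is known, as it is for Poisson spiking, the same traces reveal $N$ itself, with a relative error exponentially small in $r$. For the decay rate of typical perturbations, the threshold lies at $\sqrt N$ units.}

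\vspace{0.6cm}

How many units of a network must be recorded before its collective dynamics can be known, and can a longer recording make up for missing units? Wilting and Priesemann \cite{WP} gave an encouraging answer for one quantity. Suppose that the summed activity has a first order autoregressive representation (PAR), and that the recording is a noisy linear readout of this sum. Then their multistep regression (MR) estimator recovers the branching ratio from an arbitrarily small sample, without knowledge of the system size. That model has one dynamical mode. A network with heterogeneous excitatory and inhibitory connections has as many modes as units, and a fixed set of electrodes is no longer a readout of the sum. A later review points out that a general theory of subsampling is missing \cite{LPZ}.

Here we give such a theory for linear networks. The vector $A_t$ of the activities of $N$ units obeys
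\begin{equation}
\E{A_{t+1}\mid A_t,A_{t-1},\dots}=MA_t+h .
\label{eq:par}
\end{equation}
The matrix $M$ may be sparse or dense, signed and non-normal, and the noise may be correlated between units. We assume that the power spectrum in every direction lies between $1/\kappa$ and $\kappa$, for a fixed but arbitrary $\kappa$, and we impose bounds on fourth moments and mixing. Gaussian networks and Poisson branching networks are the main examples (\ref{s:networks}).

We wish to infer a \emph{collective property} $f$: a bounded quantity per unit that does not depend on the orthonormal basis of state space, and changes little when $M$ is slightly damped (Definition~\ref{d:property}). Examples are the moments of the eigenvalues of $M$, the mean squared response to a perturbation, averages over the covariance spectrum, and the Gaussian entropy rate.

The answer is expressed through the lagged covariance matrices $C_k=\mathrm{Cov}[A_{t+k},A_t]$. We call
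\begin{equation}
\ell_{k_1\dots k_j}=\frac1N\tr\,(C_{k_1}C_{k_2}\cdots C_{k_j})
\label{eq:loop}
\end{equation}
a \emph{loop of length $j$}, because it sums products of covariances around closed chains of $j$ units. Let $E_r(f)$ be the error of the best uniform approximation of $f$ by a constant plus a linear combination of loops of length at most $r$. Record each unit with probability $n/N$ for $T$ steps, where $N^c\le T\le\exp(N^{o(1)})$ for some $c>0$ and $n\min(n,T)=N^{2\gamma+o(1)}$. Our main result (Theorem~\ref{t:main}) is
\begin{equation}
\lim_{N\to\infty}\ \inf_{\text{estimators }\hat f}\ \sup_{\text{networks}}\ \E{|\hat f-f|}=E_r(f)
\qquad\text{whenever}\qquad r<\frac1{1-\gamma}<r+1 .
\label{eq:main}
\end{equation}
A recording thus reveals all loops up to length $r$. In the worst case it reveals nothing more about any collective property.

For $T\ge n$, Eq.~\eqref{eq:main} describes a staircase in the number of units. Below $n=N^{1/2}$ one learns only the average autocovariance of single units. Loops of length two become available at $N^{1/2}$, those of length three at $N^{2/3}$, and so on. The heights of the steps can often be computed. For the Gaussian entropy rate per unit, $E_r$ is half the error of the best polynomial approximation of degree $r$ to the logarithm on $[1/\kappa,\kappa]$. For the eigenvalue moments and the response, $E_r$ lies between two geometric sequences (Corollary~\ref{c:examples}). Any prescribed accuracy is then reached with a vanishing fraction of the units and a recording much shorter than $N$. Consistency, however, requires $\gamma=1$.

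The estimator is built from known ingredients. Cycle statistics were used to estimate covariance spectra from few independent, fully observed samples \cite{KV}, and spectra of matrices from sampled entries \cite{KO} or sampled rows and columns \cite{CCL}. We apply them to lagged covariances, with Horvitz--Thompson weights \cite{HT}. The exponent $2-2/j$ for $j$-th spectral moments is familiar from matrix sketching \cite{LNW}. Duality between moment matching and polynomial approximation is a standard route to lower bounds \cite{LNS,CL}, and graphs with matching small subgraphs have been used against vertex sampling \cite{KW}. To our knowledge, the exact limit \eqref{eq:main} under spatial subsampling is new even for a single covariance matrix. Here it holds for the whole non-commuting family $C_k$.

\paragraph{Why longer recordings do not help.}
The lower bound is the main difficulty. A long recording measures the covariances of the sampled units almost exactly, and every nonlinear statistic of them is then available. Equal loops are far from enough to make two networks look alike. We need networks that differ in $f$, but in which the covariances among any $r$ units have almost the same \emph{distribution}.

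We construct them in three steps. Small rings of delay lines allow each loop to be adjusted separately, and yield two networks with equal loops whose values of $f$ differ by nearly $2E_r(f)$ (\ref{s:twins}). We then mix $q$ random copies of either network with a Hadamard matrix. On $r$ units, every remaining difference of moments turns out to be a polynomial in $1/q$ \emph{without constant term}. It can therefore be cancelled by a rare admixture of other values of $q$. A second mixing turns equal moments into nearly equal distributions (\ref{s:long}). Short recordings need a separate argument (\ref{s:short}).

\paragraph{Application to the number of unobserved units.}
A practical strength of MR estimation is that $N$ need not be known. Loops, in contrast, must be extrapolated to the correct size. This size can be read from the data. Hidden units make the recorded ones look noisier than they are, and the excess vanishes when the whole network is observed. We extrapolate the one-step prediction error to larger samples, and stop when it comes close to the intrinsic noise variance. The resulting $\hat N$ satisfies
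\begin{equation}
\Big|\frac{\hat N}{N}-1\Big|\le\frac{8\kappa^2}{g^2}\Big(\frac{\kappa-1}{\kappa+1}\Big)^{r-1}+o_{\rm P}(1),
\qquad g^2=\frac1N\sum_{i\ne j}M_{ij}^2 ,
\label{eq:size}
\end{equation}
provided that $r\ge2$, $g$ is bounded away from zero, and the mean noise variance is known (Theorem~\ref{t:size}). For Poisson spiking this variance is the mean firing rate, which is observed. Network size has previously been inferred from the rank of a matrix of recorded trajectories \cite{Haehne}. Eq.~\eqref{eq:size} needs one noisy stationary recording, with $n\ll N$ and $T\ll N$.

\paragraph{Application to reverberation.}
A unit perturbation of a random neuron has mean squared size $m_k^{2k}=\|M^k\|_F^2/N$ after $k$ steps, so $m_k$ plays the role of the branching ratio. For $\gamma>1/2$ and $g$ bounded away from zero, loops of length two determine $m_k$ up to $O(1/k)$. Neither $N$ nor the noise variance is needed. With $n\le N^{1/2-c}$ units, a homogeneous ring with slowly decaying activity cannot be distinguished from independent white noise (Theorem~\ref{t:decay}). This complements work that infers stability from the spread of covariances in random networks \cite{Dahmen}, or that studies its resolution from finite data \cite{Costa}.

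These results have three limitations. They are asymptotic in $N$ at fixed $\kappa$, so they do not cover networks that approach instability as they grow. Quantities per unit do not see a vanishing fraction of the modes, such as the one population mode for which MR estimation was designed. Finally, the lower bounds are worst-case statements, proved with Gaussian networks that may have signed weights and correlated noise. Narrower models can be easier to infer. Eq.~\eqref{eq:main} shows how far one can get without such models: any better guarantee must rest on further assumptions about the network.

\setcounter{equation}{0}
\renewcommand{\theequation}{S\arabic{equation}}
\section*{Supplementary material}

We write $\E{\cdot}$ for expectation, $\|\cdot\|$ for the operator norm, $\|\cdot\|_F$ for the Frobenius norm, and $|\cdot|$ for the Euclidean norm of a vector or tensor. The principal submatrix on a set $S$ is $C[S]$, and TV is total variation distance. The symbol $\lesssim$ hides constants that depend only on parameters held fixed as $N\to\infty$. Throughout, $\kappa>1$ is fixed and $\mu=(\kappa-1)/(\kappa+1)$.

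\subsection{Networks and collective properties}
\label{s:networks}

\begin{definition}[Network]
\label{d:network}
A network of size $N$ is a stationary, square integrable process $A_t\in\mathbb R^N$ that obeys Eq.~\eqref{eq:par}, where $M$ has spectral radius less than one. With $x_t=A_t-\E{A_t}$ and a fixed constant $B$, we require:
\begin{enumerate}
\item[(i)] For all $\omega$, the spectrum $\Phi(\omega)=\sum_{k\in\mathbb Z}C_ke^{-ik\omega}$ has its eigenvalues in the open interval $(1/\kappa,\kappa)$.
\item[(ii)] $\Var{x_k\T Fx_0}\le B\|F\|_F^2$ for all matrices $F$ and all $k\ge0$.
\item[(iii)] The $\beta$-mixing coefficient at lag $k$ is at most $BNe^{-k/B}$.
\end{enumerate}
\end{definition}

For $k\ge0$ we have $C_k=M^kC_0=C_{-k}\T$. By (i), $\|C_k\|\le\kappa$ and $C_0\succeq I/\kappa$. The noise covariance is $Q=C_0-MC_0M\T$, and $(e^{i\omega}-M)\Phi(\omega)(e^{i\omega}-M)^*=Q$.

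\begin{lemma}
\label{l:decay}
Condition (i) implies $\|M^k\|\le2\vartheta^{k+1}/(\vartheta-\mu)$ for every $\vartheta\in(\mu,1)$. In particular $\|C_k\|\lesssim\vartheta^{|k|}$.
\end{lemma}

\begin{proof}
Let $0<|z|\le1$, let $v$ be a complex unit vector, and put $\delta=|v^*(z-M)|$. The norm of $v^*(e^{i\omega}-M)\Phi(\omega)^{1/2}$ does not depend on $\omega$. Comparing $e^{i\omega}=-z/|z|$ with $e^{i\omega}=z/|z|$ gives
\[
(1+|z|)\kappa^{-1/2}-\delta\kappa^{1/2}\le(1-|z|)\kappa^{1/2}+\delta\kappa^{1/2},
\]
so $2\delta\ge|z|-\mu$. Thus all eigenvalues of $M$ have modulus at most $\mu$, and $\|(z-M)^{-1}\|\le2/(\vartheta-\mu)$ on $|z|=\vartheta$. Cauchy's formula gives the claim.
\end{proof}

\paragraph{1. Gaussian networks.}
For a Gaussian process, (i) implies (ii) and (iii) once $B$ is large in terms of $\kappa$. Indeed, Wick's formula bounds the variance in (ii) by $2\kappa^2\|F\|_F^2$. The canonical correlations between $x_0$ and $x_k$ are at most $\kappa\|C_k\|$, so their mutual information is $\lesssim N\vartheta^{2k}$ for large $k$. Pinsker's inequality and the Markov property give (iii). \emph{We always take $B$ at least this large.}

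\paragraph{2. Poisson branching networks.}
Let $M$ and $h$ be nonnegative. Given the past, let the components of $A_{t+1}$ be independent Poisson variables with means $p=MA_t+h$. Assume $\|M\|\le\theta<1$, and that the stationary rates lie in $[\lambda_-,\lambda_+]\subset(0,\infty)$. Then (i)--(iii) hold for some $\kappa$ and $B$ that depend only on $\theta$ and $\lambda_\pm$.

For (i), note that $Q$ is the diagonal matrix of rates. For (iii), $A_k$ equals a variable independent of $A_0$ unless an event at time $0$ has a descendant at time $k$. This has probability at most $N\lambda_+\theta^k$. For (ii), let $v$ be the largest standard deviation of $x_0\T Fx_0$ over symmetric $F$ with $\|F\|_F\le1$. It is finite, because the process has all moments. With $\xi_s=x_s-Mx_{s-1}$,
\[
x_1\T Fx_1=x_0\T M\T FMx_0+\sum_iF_{ii}p_i+2\xi_1\T FMx_0+\Big(\xi_1\T F\xi_1-\sum_iF_{ii}p_i\Big).
\]
The first term has standard deviation at most $\theta^2v$. The second and fourth have bounded variance, by (i), conditional independence and $\E{p_i^2}\lesssim1$. The third has variance $4\sum_i\E{p_i(FMx_0)_i^2}\lesssim1+v$, because $\E{(b\T x_0)^4}^{1/2}\le(v+\kappa)|b|^2$ for every vector $b$. Hence $(1-\theta^2)v\lesssim\sqrt{1+v}$, and $v\lesssim1$. Finally, $x_k\T Fx_0=x_0\T(M^k)\T Fx_0+\sum_{s=1}^k\xi_s\T(M^{k-s})\T Fx_0$. By the same estimate, the $s$-th summand has standard deviation $\lesssim\theta^{k-s}\|F\|_F$.

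\medskip
Every network shares its pair $(M,C_0)$ with a centered Gaussian network. An invertible map $A_t\mapsto GA_t$ preserves the form of Eq.~\eqref{eq:par} and sends $C_k$ to $GC_kG\T$. We call it a \emph{rotation} if $G$ is orthogonal. \emph{Damping} by $\rho\in(0,1)$ replaces $(M,C_0)$ by $(\rho M,C_0)$. It multiplies $C_k$ by $\rho^{|k|}$, and so averages $\Phi$ with a Poisson kernel. Rotations, dampings and disjoint unions of Gaussian networks are therefore again networks.

\begin{definition}[Collective property]
\label{d:property}
A collective property is a bounded function $f(M,C_0)$, defined for networks of all sizes, such that:
\begin{enumerate}
\item[(i)] its value on a disjoint union is the average of its values on the parts, weighted by size;
\item[(ii)] it is invariant under rotations;
\item[(iii)] $f(\rho M,C_0)\to f(M,C_0)$ as $\rho\uparrow1$, uniformly over networks.
\end{enumerate}
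\end{definition}

In proofs we normalize $|f|\le1$. For a word $w=(k_1,\dots,k_j)\in\mathbb Z^j$, let $\ell_w$ be the loop \eqref{eq:loop} and $|w|=\sum_a|k_a|$. We define
\[
E_r(f)=\inf_P\ \sup|f-P| ,
\]
where $P$ runs over finite linear combinations of $1$ and of loops of length at most $r$, and the supremum is over all networks of all sizes.

\subsection{Subsampling and loop estimation}
\label{s:estimator}

\begin{definition}[Recording]
\label{d:recording}
Each unit is included in a set $S$ with probability $\alpha=n/N$, independently of the other units and of the activity. The recording consists of $S$ and the activities of its units at times $1,\dots,T$. We assume $N^c\le T\le\exp(N^{o(1)})$ for some $c>0$, and $n\min(n,T)=N^{2\gamma+o(1)}$ for some $\gamma\in(0,1]$.
\end{definition}

For a tuple $i=(i_1,\dots,i_j)$, put $i_{j+1}=i_1$, and let $\#i$ be the number of distinct entries. If $S_\beta$ contains each unit independently with probability $\beta$, then the loop expected in that sample is
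\begin{equation}
\ell_w(\beta)=\frac1{\beta N}\E{\tr\,(C_{k_1}[S_\beta]\cdots C_{k_j}[S_\beta])}
=\frac1N\sum_i\beta^{\#i-1}\prod_{a=1}^jC_{k_a}(i_a,i_{a+1}).
\label{eq:curve}
\end{equation}
This is a polynomial of degree less than $j$. It is bounded by $\kappa^j$ on $[0,1]$, and $\ell_w(1)=\ell_w$.

\begin{definition}[Loop estimator]
Cut the recording into windows of length $1+\max_a|k_a|$, separated by gaps of length $\lceil\log^2T\rceil$. Pair the windows, and replace each pair by its difference $y$, divided by $\sqrt2$. Form $j$ disjoint groups of $W\asymp T/\log^2T$ differences each. Let $\hat C_a$ be the average of $y_{|k_a|}y_0\T$ over group $a$, transposed if $k_a<0$. For a magnification $s\ge0$, set
\[
\hat\ell_w(s)=\frac1{|S|}\sum_{i\in S^j}s^{\#i-1}\prod_{a=1}^j\hat C_a(i_a,i_{a+1}).
\]
\end{definition}

The polynomial $\hat\ell_w$ is computed without knowledge of $N$ or $\alpha$.

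\begin{theorem}
\label{t:loops}
Let $w$ be a fixed word of length $j$, with $j(1-\gamma)<1$. Then $\sup_{0\le\beta\le1}|\hat\ell_w(\beta/\alpha)-\ell_w(\beta)|\to0$ in probability, uniformly over networks.
\end{theorem}

\begin{proof}
By Berbee's coupling lemma \cite{Berbee}, the windows can be replaced by independent copies, except on an event of probability at most $TBNe^{-\log^2T/B}\to0$. Extend the definition of $\hat C_a$ to all units, and write $\hat C_a=C_{k_a}+\Delta_a$. The $\Delta_a$ are independent and centered. By Definition~\ref{d:network}(i),(ii), their covariance operators have norm $\lesssim1/W$.

Write $\one\{u\in S\}/\alpha=1+\eta_u$. The $\eta_u$ are independent and centered, with variance at most $1/\alpha$. Expanding both products,
\[
H:=\frac1N\sum_{i\in S^j}\alpha^{-\#i}\prod_a\hat C_a(i_a,i_{a+1})
=\frac1N\sum_{|V|\le j}\ \sum_{J\subseteq\{1,\dots,j\}}H_{V,J}\prod_{u\in V}\eta_u .
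\]
Here $H_{V,J}$ sums $\prod_{a\in J}\Delta_a(i_a,i_{a+1})\prod_{a\notin J}C_{k_a}(i_a,i_{a+1})$ over all tuples that visit every unit of $V$. The terms of the expansion are orthogonal, and the term $V=J=\emptyset$ is $\ell_w$. We claim that
\begin{equation}
\sum_{V\ne\emptyset}H_{V,\emptyset}^2\lesssim N,
\qquad
\sum_V\E{H_{V,J}^2}\lesssim(N/W)^{|J|}\quad(J\ne\emptyset).
\label{eq:claim}
\end{equation}
By inclusion--exclusion, the indicator that $i$ visits all of $V$ equals
$\sum_{I\subseteq\{1,\dots,j\}}(-1)^{|I|-|V|}\one\{\{i_a:a\in I\}=V\}$.
Thus $H_{V,J}$ is a signed sum of boundedly many terms in which the indices at positions $I$ are pinned and the others are summed freely. Each pinning belongs to only one $V$. It suffices to bound, for each $I$, the sum over pinnings of the second moments of these terms.

Let $J=\emptyset$ and $I\ne\emptyset$. Summing the free indices leaves a product around a cycle, with one matrix entry for each two consecutive pinned positions. The matrices are products of $C_k$'s and have norm at most $\kappa^j$. Hence the squared entries of any row sum to at most $\kappa^{2j}$. Bounding one factor by a constant and summing along the remaining path gives $\lesssim N$.

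If $J\neq\emptyset$, the term is a multilinear form in the independent $\Delta_a$, $a\in J$. Its second moment is $\lesssim W^{-|J|}$ times the sum of its squared coefficients. Summing these amounts to pinning also the endpoints of the edges in $J$, and deleting those edges from the cycle. There remain $|J|$ paths, possibly single vertices, and each contributes $\lesssim N$. This proves \eqref{eq:claim}, and therefore
\[
\E{(H-\ell_w)^2}\lesssim\frac1N\Big(\frac Nn\Big)^j+\frac1{N^2}\Big(\frac{N^2}{nW}\Big)^j
\le N^{j(1-\gamma)-1+o(1)}\to0 .
\]

The argument used only upper bounds on $C_k$ and $\Delta_a$. These persist if the units outside a given set are replaced by zero. Average over an independent set $S_\beta$, for a fixed $\beta>0$. This inserts the factor $\beta^{\#i}$ into both $H$ and $\ell_w$, and by Jensen's inequality it preserves the bound. Since $|S|/n\to1$ in probability, the assertion holds for each fixed $\beta\in(0,1]$. Interpolation at $j$ values of $\beta$ makes it uniform.
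\end{proof}

\subsection{Networks with equal loops}
\label{s:twins}

All networks constructed in \ref{s:twins} to \ref{s:short} are centered and Gaussian. Call two words \emph{equivalent} if they are related by cyclic shifts and the reversal $(k_1,\dots,k_j)\mapsto(-k_j,\dots,-k_1)$. Equivalent words define the same loop. Apart from this, loops can be adjusted one at a time.

\begin{lemma}
\label{l:gadget}
Fix $r\ge1$ and $0<\vartheta<\mu$. There are $c_0>0$ and $\kappa'<\kappa$ with the following property. For every word $w$ of length at most $r$ and every $|t|\le c_0\vartheta^{|w|}$, there are two networks of equal size $\lesssim1+|w|$, with spectra in $[1/\kappa',\kappa']$, whose unnormalized traces differ by $t$ on $w$ and agree on all inequivalent words of length at most $r$.
\end{lemma}

\begin{proof}
For each $k\in\mathbb Z$ we first build a \emph{line}, with two distinct ends $u,v$, such that
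\[
C_l(u,v)=\vartheta^{\max(|k|,1)}\,\one\{l=k\}\qquad(l\in\mathbb Z).
\]
For $k\ne0$, take a directed chain of $|k|+1$ units with weights $\vartheta$ and $C_0=I$, and name its ends according to the sign of $k$. For $k=0$, take two units with $M=0$, variance one and correlation $\vartheta$. Up to conjugation by a diagonal unitary, $\Phi(\omega)$ is the Toeplitz matrix $(\vartheta^{|a-b|})$. Its eigenvalues lie between $(1-\vartheta)/(1+\vartheta)>1/\kappa$ and the reciprocal of that number.

Let $w=(k_1,\dots,k_j)$. Take the union of the lines for $k_1,\dots,k_j$, with ends $u_a,v_a$ and $u_{j+1}=u_1$. Transform it by $G^{1/2}$, where
\[
G=\lambda I+\sum_{a=1}^js_a\big(e_{v_a}e_{u_{a+1}}\T+e_{u_{a+1}}e_{v_a}\T\big).
\]
For $(\lambda,s)$ in a small box around $(1,0)$, independent of $w$, the spectrum stays in $[1/\kappa',\kappa']$ for some $\kappa'<\kappa$. The trace of a word $(l_1,\dots,l_{j'})$ becomes $\tr(C_{l_1}G\cdots C_{l_{j'}}G)$, a homogeneous polynomial of degree $j'$ in $(\lambda,s)$.

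Consider its coefficient of $\lambda^0s_1\cdots s_j$. This vanishes unless $j'=j$. In that case it sums over closed walks that alternate between steps within a line and links $\{v_a,u_{a+1}\}$, using each link once. Every end belongs to exactly one link. Such a walk must therefore traverse each line from end to end, and go once around the ring in one of the two directions. So the coefficient is at least $\vartheta^{|w|+r}$ for words equivalent to $w$, and zero for all others.

By interpolation on a rational grid, a positive integer multiple of this coefficient is an integer combination of values at finitely many points of the box. The same combination works for all polynomials of degree at most $r$, and depends only on $j$, $r$ and the box. Its weights sum to zero, because it annihilates constants. Put the networks with positive weights into one union and those with negative weights into the other, with multiplicities. The unions have equal size. Multiplying $s_1$ in all of them by a factor in $[-1,1]$ scales the difference to any required $t$.
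\end{proof}

\begin{theorem}
\label{t:twins}
Fix a collective property $f$, $r\ge1$ and $\varepsilon>0$. There is $\kappa'<\kappa$ such that, for every $K\ge1$, two networks $\cA^\pm$ exist with the following properties. They have equal size $D\lesssim K^{r+1}$ and spectra in $[1/\kappa',\kappa']$. Their loops of length at most $r$ with all $|k_a|\le K$ are equal. Moreover,
\[
f(\cA^+)-f(\cA^-)\ge2E_r(f)-7\varepsilon .
\]
\end{theorem}

\begin{proof}
Choose $\rho\in(\mu,1)$ so that damping by $\rho$ changes $f$ by at most $\varepsilon$. Choose $\rho\mu<\vartheta_1<\vartheta<\mu$. Two further constants $K_0$ and $\delta$ are fixed below.

Let $\boldsymbol\ell$ be the finite vector of loops of length at most $r$ with lags at most $K_0$ in modulus. The closure $\mathcal C$ of the set of values of $(\boldsymbol\ell,f)$ is compact, and it is convex because we may form unions. It contains two points with the same $\boldsymbol\ell$ whose last coordinates differ by at least $2E_r(f)$. Otherwise $\mathcal C$ and $\mathcal C+(0,2e)$ would be disjoint for some $0<e<E_r(f)$. A separating hyperplane would give a vector $a$ such that $f+a\cdot\boldsymbol\ell$ has oscillation at most $2e$. This would imply $E_r(f)\le e$.

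Approximate these two points by networks, repeat the networks until their sizes agree, and damp both by $\rho$. We obtain $\cB^\pm$ with $f(\cB^+)-f(\cB^-)\ge2E_r(f)-3\varepsilon$. Their loop differences $d_w$ satisfy $|d_w|\le\delta$ when all lags are at most $K_0$. Damping multiplies $\ell_w$ by $\rho^{|w|}$, so Lemma~\ref{l:decay} with the rate $\vartheta_1/\rho$ gives $|d_w|\lesssim\vartheta_1^{|w|}$ for all words of length at most $r$. The constant here does not depend on $K_0$ or $\delta$. Choosing first $K_0$ large and then $\delta$ small, we can make
\[
\Lambda=\sum_{w\text{ of length}\le r}(1+|w|)\,|d_w|\,\vartheta^{-|w|}
\]
as small as we wish. The networks $\cB^\pm$ do not depend on $K$, and their spectra lie in a compact subset of $(1/\kappa,\kappa)$.

Now repeat $\cB^\pm$ to a common size $D_0$. For each equivalence class of words with lags at most $K$, cancel the trace difference $D_0d_w$ exactly, using $\lceil D_0|d_w|/(c_0\vartheta^{|w|})\rceil$ pairs from Lemma~\ref{l:gadget}. This adds the same number of units to both sides, namely $\lesssim K^{r+1}+D_0\Lambda$, with a constant independent of $K_0$ and $\delta$. The number is at most $\varepsilon D_0$ if $\Lambda$ is small and $D_0$ is a large constant multiple of $K^{r+1}$. Each value of $f$ then moves by at most $2\varepsilon$.
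\end{proof}

\subsection{Hiding a difference from long recordings}
\label{s:long}

From now on, $K=\lceil\log^2(NT)\rceil$, $0<\varepsilon<1/2$, and $\cA^\pm$ are the networks of Theorem~\ref{t:twins}. Both $K$ and $D$ are $N^{o(1)}$. The \emph{profile} $\cX[U]$ of a network $\cX$ on a set $U$ of units is the vector of all $C_k(i,i')$ with $|k|\le K$ and $i,i'\in U$. We collect three standard facts.

\begin{lemma}
\label{l:tools}
\begin{enumerate}
\item[(a)] If two centered Gaussian networks of size $N$ have the same profile on $S$, their recordings on $S$ have TV distance $o(1)$, uniformly.
\item[(b)] Let $\cX^\pm$ be Haar-random rotations of $\cA^\pm$. Their full profiles have equal mixed moments up to order $r$.
\item[(c)] If $\zeta$ is a standard Gaussian vector and $Y^\pm$ are bounded random vectors independent of it, then
\[
\mathrm{TV}(\zeta+Y^+,\zeta+Y^-)^2\le\sum_{j\ge1}\frac1{j!}\big|\E{(Y^+)^{\otimes j}}-\E{(Y^-)^{\otimes j}}\big|^2 .
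\]
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Both recordings have covariance at least $I/\kappa$. By Lemma~\ref{l:decay}, the covariances differ in operator norm by $\lesssim\vartheta^K$ for some $\vartheta<1$. Pinsker's inequality gives $\mathrm{TV}\lesssim\sqrt{NT}\,\vartheta^K\to0$.

(b) The Haar average of $C_{k_1}\otimes\dots\otimes C_{k_j}$ is its orthogonal projection on the invariant tensors. By the first fundamental theorem for the orthogonal group, these are spanned by the pairings of the $2j$ indices \cite{Weyl}. Contraction with a pairing gives a product of traces of words of length at most $j$, and these agree for $\cA^\pm$.

(c) The densities relative to $\zeta$ are $L^\pm(z)=\E{\exp(z\cdot Y^\pm-|Y^\pm|^2/2)}$. The Gaussian integral of a product of two such densities is $\E{\exp(Y\cdot Y')}$, with $Y,Y'$ independent. Expanding the exponential shows that the series equals $\E{(L^+(\zeta)-L^-(\zeta))^2}$. Now apply the Cauchy--Schwarz inequality.
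\end{proof}

Let $q=2^m$, and take $q$ networks of equal size, indexed by $b\in\mathbb F_2^m$. Their \emph{Hadamard mixing} is the rotation of their union by the matrix $(q^{-1/2}(-1)^{b\cdot z})\otimes I$. Its units are pairs $(z,i)$, and
\begin{equation}
C_k\big((z,i),(z',i')\big)=\frac1q\sum_b(-1)^{b\cdot(z+z')}C_k^{(b)}(i,i').
\label{eq:mix}
\end{equation}
The next lemma is the central step. It trades agreement up to order $r$ on all units for agreement up to any order on $r$ units.

\begin{lemma}
\label{l:boost}
For every integer $R$ there are a constant $q_0=q_0(r,R,\varepsilon)$ and random networks $\cY^\pm$ of size $q_0D$ such that:
\begin{enumerate}
\item[(a)] for every set $U$ of at most $r$ units, $\cY^+[U]$ and $\cY^-[U]$ have equal mixed moments up to order $R$;
\item[(b)] each $\cY^\pm$ is a rotation of $q_0$ copies of $\cA^+$ or of $q_0$ copies of $\cA^-$, and with probability at least $1-\varepsilon$ it is the one with its own sign.
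\end{enumerate}
\end{lemma}

\begin{proof}
Let $q\le q_0$ be powers of two. Take $q_0$ independent copies of $\cX^\pm$, divide them into groups of $q$, and mix each group. Call the union $\cX^{\pm,q}$. A unit is now a triple $(y,z,i)$, where $y$ labels the group.

Let $\Gamma$ be a directed multigraph with $v\le r$ vertices and at most $R$ edges. Self-edges are allowed, and each edge carries a lag of modulus at most $K$. Let $\hom(\Gamma)$ be the sum, over all maps from vertices to units, of the product of the covariances along the edges.

We expand the expectation of this product in cumulants, over partitions $\pi$ of the edges. By Eq.~\eqref{eq:mix} and independence, the joint cumulant of a set $P$ of edges vanishes unless two conditions hold. All endpoints of $P$ must have the same $y$. Their labels $z$, counted with multiplicity, must sum to zero. In that case the cumulant is $q^{1-|P|}$ times the corresponding cumulant of $\cX^\pm$, which depends only on the labels $i$.

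For a given $\pi$, the admissible choices of the labels $y$ number $(q_0/q)^{a}$, where $1\le a\le v$. The labels $z$ solve a homogeneous linear system with coefficients in $\mathbb F_2$, so they number $q^{a'}$, where $0\le a'\le v$. Both $a$ and $a'$ depend only on $\Gamma$ and $\pi$. Hence, for $\cX^{\pm,q}$,
\[
\E{\hom(\Gamma)}=\sum_\pi c_\pi^\pm\,q_0^{\,a}\,q^{\,a'-a-\sum_{P\in\pi}(|P|-1)},
\]
where $c_\pi^\pm$ does not depend on $q$. By Lemma~\ref{l:tools}(b), $c_\pi^+=c_\pi^-$ unless some part has $|P|\ge r+1$. For such a partition, the exponent of $q$ is at most $(r-1)-r=-1$. The difference $\delta_\Gamma(q)$ between the two signs is therefore a linear combination of $q^{-1},\dots,q^{-p}$, with $p=r+R$.

We now use Richardson extrapolation. Put $q_j=2^j$ for $j=1,\dots,p$, take $q_0>2^p$, and solve the Vandermonde system
\[
\sum_{j=1}^pt_j\,q_j^{-l}=q_0^{-l},\qquad l=1,\dots,p .
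\]
Its matrix does not depend on $q_0$, so $\sum_j|t_j|\le\varepsilon$ for large $q_0$. Define $\cY^\pm$ as a random choice. Take $\cX^{\pm,q_0}$ with weight one. For each $j$, take with weight $|t_j|$ the network $\cX^{\mp,q_j}$ if $t_j>0$, and $\cX^{\pm,q_j}$ if $t_j<0$. Normalize the weights, and permute the units uniformly at random. Then (b) holds, and the difference of $\E{\hom(\Gamma)}$ between the signs is proportional to $\delta_\Gamma(q_0)-\sum_jt_j\delta_\Gamma(q_j)=0$.

By M\"obius inversion, the sum over \emph{injective} maps is a linear combination of $\hom$ over quotients of $\Gamma$, so its expectations also agree. Owing to the random permutation, these expectations are the mixed moments in (a), multiplied by the number of injective maps.
\end{proof}

We say that $\cA^\pm$ \emph{can be hidden} if there are random Gaussian networks $\cN^\pm$ of size $N$ with two properties. First, $|f(\cN^\pm)-f(\cA^\pm)|\le5\varepsilon$ with probability tending to one. Second, the laws of their recordings, averaged over the random network, have TV distance tending to zero.

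\begin{theorem}
\label{t:long}
If $T\ge n$ and $(r+1)(1-\gamma)>1$, then $\cA^\pm$ can be hidden.
\end{theorem}

\begin{proof}
Here $\alpha=N^{\gamma-1+o(1)}$. Choose $\eta>0$ with $r\eta<(r+1)(1-\gamma)-1$, and then $R$ with $\eta(R-1)/2>2$. Take $\cY^\pm$ from Lemma~\ref{l:boost}.

\emph{Noise in the wiring.} The full profiles of the rotations described in Lemma~\ref{l:boost}(b) form a compact set. Its linear span has dimension $J=N^{o(1)}$. Choose networks $\cV_1,\dots,\cV_J$ among these rotations whose profiles span a parallelepiped of maximal volume. By Cramer's rule, every profile in the set is a combination of theirs with coefficients in $[-1,1]$.

Define a random \emph{cell} of sign $\pm$ as follows. With probability $1-\varepsilon$ it is $\cY^\pm$. For each $l$, with probability $\varepsilon/J$, it is $\cV_l$ with all covariances multiplied by $1+\zeta/\log N$, where $\zeta$ is a fresh standard normal variable. A \emph{module} is the Hadamard mixing of $d$ independent cells, where $d$ is the power of two in $(N^\eta/2,N^\eta]$. Let $\cN^\pm$ consist of as many independent modules as fit, completed by independent white units of variance one.

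With probability tending to one, all factors $1+\zeta/\log N$ are $1+o(1)$. Since $\kappa'<\kappa$, the construction then gives a network. On the exceptional event we substitute white noise. This changes laws by $o(1)$, so we may calculate with the unmodified profiles. A cell has $f=f(\cA^\pm)$ with probability at least $1-2\varepsilon$, and there are $N^{1-o(1)}$ independent cells. This gives the first property.

\emph{One module.} Fix at most $r$ units $(z_a,u_a)$ of a module, and put $U=\{u_a\}$. Sort the cell labels $b$ into classes according to the values of all $b\cdot z_a$. There are at most $2^r$ classes. They are cosets of a subspace, so each has at least $d/2^r$ members. By Eq.~\eqref{eq:mix}, the profile on the chosen units is a function of the class sums of the cell profiles on $U$. These sums are independent.

Condition on which cells are of type $\cY$ and which of type $\cV_l$. This information has the same law for both signs. By Chernoff's bound, except with probability smaller than any power of $1/N$, every $\cV_l$ occurs at least $\varepsilon d/(2^{r+1}J)$ times in every class. Each class sum then contains an independent Gaussian summand
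\[
\tau\sum_{l=1}^J\zeta_l\,\cV_l[U],
\qquad \tau^2=\frac{\varepsilon d}{2^{r+1}J\log^2N}=N^{\eta-o(1)},
\]
with independent standard normal $\zeta_l$. Give the span of the $\cV_l[U]$ the Euclidean norm for which this summand is standard Gaussian. The bound on the coefficients shows that $\cY^\pm[U]$ lies in this span and has norm at most $\sqrt J/\tau=N^{-\eta/2+o(1)}$.

Replace the cells $\cY^+$ by $\cY^-$ one at a time, as in Lindeberg's method. By Lemmas~\ref{l:tools}(c) and~\ref{l:boost}(a), each replacement costs at most $N^{-\eta(R+1)/2+o(1)}$ in TV. There are at most $d$ replacements. Hence, for large $N$, the two laws of the profile on the chosen units are within $N^{-2}$.

\emph{All modules.} A module has size $N^{\eta+o(1)}$. The probability that some module contains more than $r$ recorded units is at most $N^{1+r\eta+o(1)}\alpha^{r+1}\to0$. For any other $S$, independence of the modules shows that $\cN^+[S]$ and $\cN^-[S]$ are within $1/N$ in TV. Couple them to be equal with high probability, and apply Lemma~\ref{l:tools}(a).
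\end{proof}

\subsection{Hiding a difference from short recordings}
\label{s:short}

\begin{theorem}
\label{t:short}
If $T\le n$ and $(r+1)(1-\gamma)>1$, then $\cA^\pm$ can be hidden.
\end{theorem}

\begin{proof}
Here $nT=N^{2\gamma+o(1)}$. Take $\lfloor(1-\varepsilon)N/D\rfloor$ copies of $\cA^\pm$, and complete them to size $N$ by independent white units of variance $v_0=1/\kappa'$. Let $\cN^\pm$ be a Haar-random rotation of this union. The first property is immediate. For the second, condition on $S$, where we may assume $|S|\le2n$.

In law, each copy of $\cA^\pm$ is white noise of variance $v_0$ plus an independent Gaussian process with spectrum $\Phi^\pm-v_0I\succeq0$. White noise is invariant under rotations. The $N\times T$ array of activities is therefore
\[
\sqrt{v_0}\,\zeta+\sum_bU_bZ_b .
\]
Here $\zeta$ is standard Gaussian, the $U_b$ are disjoint groups of $D$ columns of the Haar matrix, and the $Z_b$ are independent $D\times T$ Gaussian arrays.

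We change the sign of one copy at a time, conditioning on $U_b$ and $Z_b$ for all other copies. The remaining $U$ is a uniform orthonormal $D$-frame in a subspace of dimension at least $\varepsilon N$. It suffices to show that $\mathrm{TV}(\zeta_S+Y^+,\zeta_S+Y^-)=o(1/N)$, where $Y^\pm=v_0^{-1/2}(UZ^\pm)_S$ and the subscript selects the recorded rows.

For a fixed array $F$ and $p\ge2$,
\begin{equation}
\E{|F\cdot Y^\pm|^p}^{1/p}\lesssim p\sqrt{D/N}\,|F| ,
\label{eq:subexp}
\end{equation}
with a constant independent of $p$. Indeed, extend $F$ by zero rows. Given $U$, the variable $F\cdot Y^\pm$ is centered Gaussian, with variance at most $\kappa^2|U\T F|^2$. For each column $u$ of $U$ and each column $F_t$ of $F$, the $L^p$ norm of $u\cdot F_t$ is $\lesssim\sqrt{p/N}\,|F_t|$. Minkowski's inequality for the sum of their squares gives \eqref{eq:subexp}.

Summing \eqref{eq:subexp} over coordinates in the same way shows that $|Y^\pm|$ has $L^p$ norm $\lesssim p\sqrt{DnT/N}$. Put $L=\sqrt{DnT/N}\log^2N$ and $\bar Y^\pm=Y^\pm\one\{|Y^\pm|\le L\}$. Call a quantity \emph{negligible} if it is smaller than every power of $1/N$. The truncation changes the law, and each moment tensor of fixed order, by a negligible amount. We apply Lemma~\ref{l:tools}(c) to $\bar Y^\pm$.

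Odd moments vanish by symmetry. Let $j\le2r$ be even. The frame $U$ has the law of $UO$, where $O$ is an independent Haar matrix of size $D$. Thus $\E{(Y^\pm)^{\otimes j}}$ is the image of $\E{(OZ^\pm)^{\otimes j}}$ under a linear map of bounded norm, the same for both signs. By Wick's formula, each entry of the latter tensor is a sum of Haar averages of products of $j/2$ entries of the matrices $OC_kO\T-v_0\one\{k=0\}I$. By Lemma~\ref{l:tools}(b), such a term is the same for both signs if all its lags are at most $K$. Otherwise it is negligible, by Lemma~\ref{l:decay}. There are only $(DT)^j\le N^{2j}$ entries, so the orders $j\le2r+1$ contribute negligibly.

For $j\ge2r+2$, use an independent copy $\bar Y'$ and Eq.~\eqref{eq:subexp} with $F=\bar Y'$. This gives
\[
|\E{\bar Y^{\otimes j}}|^2=\E{(\bar Y\cdot\bar Y')^j}\le j!\,\delta^j,
\qquad \delta\lesssim L\sqrt{D/N}=N^{\gamma-1+o(1)} .
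\]
One replacement therefore costs at most $N^{-(r+1)(1-\gamma)+o(1)}=o(1/N)$.
\end{proof}

\subsection{The optimal error}
\label{s:main}

Let $\mathcal R_N(f)=\inf_{\hat f}\sup\E{|\hat f-f|}$. The supremum is over networks of size $N$. The infimum is over all measurable functions of the recording, which may depend on $N$ and $\alpha$.

\begin{theorem}
\label{t:main}
Let $f$ be a collective property, let the recording be as in Definition~\ref{d:recording}, and let $r\ge1$ be an integer.
\begin{enumerate}
\item[(a)] If $r(1-\gamma)<1$, then $\limsup\mathcal R_N(f)\le E_r(f)$.
\item[(b)] If $(r+1)(1-\gamma)>1$, then $\liminf\mathcal R_N(f)\ge E_r(f)$, even if the supremum is restricted to Gaussian networks.
\end{enumerate}
In particular, $\mathcal R_N(f)\to E_r(f)$ whenever $r<1/(1-\gamma)<r+1$.
\end{theorem}

\begin{proof}
(a) Choose a combination $P$ of $1$ and loops of length at most $r$ with $\sup|f-P|\le E_r(f)+\varepsilon$. Replace each $\ell_w$ in $P$ by $\hat\ell_w(1/\alpha)$, and clip the result to $[-1,1]$. By Theorem~\ref{t:loops}, the risk is at most $E_r(f)+\varepsilon+o(1)$.

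(b) Passing to subsequences, we may assume $T\ge n$ throughout or $T\le n$ throughout. By Theorems~\ref{t:twins}, \ref{t:long} and~\ref{t:short}, two random networks can be coupled so that, with probability tending to one, their recordings coincide and their values of $f$ differ by at least $2E_r(f)-17\varepsilon$. On that event, the two errors of any estimator add up to at least this difference. One of the two average risks is thus at least $E_r(f)-9\varepsilon-o(1)$. Let $\varepsilon\to0$.
\end{proof}

\begin{corollary}
\label{c:examples}
\begin{enumerate}
\item[(a)] Let $\varphi$ be continuous on $[1/\kappa,\kappa]$. Let $f$ be $N^{-1}\tr\varphi(C_0)$ or $(2\pi N)^{-1}\int_0^{2\pi}\tr\varphi(\Phi(\omega))\,d\omega$. Then $E_r(f)$ is the error of best uniform approximation of $\varphi$ on this interval by polynomials of degree at most $r$.
\item[(b)] Let $f$ be $N^{-1}\tr M^k$ or $N^{-1}\|M^k\|_F^2$, with $k\ge1$. There are $0<c_1\le c_2<1$ such that $c_1^r\lesssim E_r(f)\lesssim c_2^r$, with constants independent of $r$. Consequently, $\mathcal R_N(f)\to0$ if and only if $\gamma=1$.
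\end{enumerate}
\end{corollary}

The Gaussian entropy rate per unit is the second case of (a), with $\varphi(x)=\frac12\log(2\pi ex)$.

\begin{proof}
All of these are collective properties, by Lemma~\ref{l:decay} and uniform continuity of $\varphi$.

(a) Replacing $\varphi$ by a polynomial of degree $r$ turns $f$ into a constant plus a sum of loops of length at most $r$. The sum converges uniformly, by Lemma~\ref{l:decay}. Conversely, on a single white unit of variance $v$ we have $f=\varphi(v)$, and every loop of length $j$ is $v^j$ or zero.

(b) Rescaled Chebyshev polynomials give, for each $d\ge0$, a polynomial $p_d$ of degree at most $d$ with
\begin{equation}
|1-x\,p_d(x)|\le2\mu^{d+1}\qquad(1/\kappa\le x\le\kappa).
\label{eq:cheb}
\end{equation}
Replace $M=C_1C_0^{-1}$ by $C_1p_d(C_0)$. This approximates $f$ within $\lesssim\mu^d$ by loops of length at most $2k(d+1)$.

For the lower bound, take single units with $M\in\{0,\mu/2\}$ and variance $v\in[1-\delta,1+\delta]$, for a small fixed $\delta$. Between the two values of $M$, the property differs by a constant $f_0>0$. Any admissible $P$ differs by a polynomial in $v$ of degree at most $r$ that vanishes at $v=0$. By Chebyshev's extremal inequality, a polynomial of degree $r$ with value $f_0$ at zero has modulus at least $f_0(\delta/2)^r$ somewhere on the interval. Hence $2E_r(f)\ge f_0(\delta/2)^r$. The last assertion follows from Theorem~\ref{t:main}.
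\end{proof}

\subsection{Estimating the system size}
\label{s:size}

Let $\sigma^2=N^{-1}\tr Q$ and $g^2=N^{-1}\sum_{i\ne j}M_{ij}^2$. For a Poisson branching network, $\sigma^2$ is the mean rate, and the mean recorded activity estimates it consistently.

\begin{theorem}
\label{t:size}
Let $r\ge2$, $r(1-\gamma)<1$ and $g_0>0$. Suppose that $\sigma^2$ is known, or that a uniformly consistent estimate of it is available. There is an estimator $\hat N$, which uses neither $N$ nor $\alpha$, such that
\[
|\hat N/N-1|\le8\kappa^2\mu^{r-1}/g^2+o_{\rm P}(1),
\]
uniformly over networks with $g\ge g_0$. Under the same assumptions on $\sigma^2$ and $g$, let $f$ be a collective property with $\lim_jE_j(f)=0$, and let $\varepsilon>0$. Then there is $\gamma_0<1$ such that, for all $\gamma>\gamma_0$, $f$ can be estimated within $\varepsilon+o_{\rm P}(1)$ without knowledge of $N$ or $\alpha$.
\end{theorem}

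\begin{proof}
Regress the activity of a set $V$ at time $t+1$ on its activity at time $t$. By Eq.~\eqref{eq:par}, the residual covariance is
\begin{equation}
C_0[V]-C_1[V]\,C_0[V]^{-1}C_1[V]\T=Q[V]+M_{V,V^c}\,\Psi\,M_{V,V^c}\T .
\label{eq:residual}
\end{equation}
Here $\Psi$ is the Schur complement of $C_0[V]$ in $C_0$, so its eigenvalues lie in $[1/\kappa,\kappa]$. Take $V=S_\beta$. Let $e(\beta)$ be the expected trace of \eqref{eq:residual}, divided by $\beta N$, minus $\sigma^2$. Since $\E{\|M_{V,V^c}\|_F^2}=\beta(1-\beta)Ng^2$,
\begin{equation}
(1-\beta)\,g^2/\kappa\le e(\beta)\le(1-\beta)\,g^2\kappa .
\label{eq:excess}
\end{equation}

On the left of \eqref{eq:residual}, replace the inverse by $p_{r-2}(C_0[V])$, and call the resulting curve $e_r(\beta)$. The matrix subtracted in \eqref{eq:residual} has trace at most $\kappa|V|$. Eq.~\eqref{eq:cheb} therefore gives $|e_r-e|\le\delta$, where $\delta=2\kappa\mu^{r-1}$. Moreover, $e_r+\sigma^2$ is a fixed linear combination of curves \eqref{eq:curve} of length at most $r$. Let $\hat e(s)$ be the same combination of the $\hat\ell_w(s)$, minus $\sigma^2$ or its estimate. Define
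\[
\hat s=\inf\{s\ge0:\hat e(s)\le2\delta\},\qquad\hat N=\hat s\,|S| .
\]
By Theorem~\ref{t:loops}, with probability tending to one, $|\hat e(\beta/\alpha)-e_r(\beta)|\le\delta$ on $[0,1]$. On this event $e(1)=0$ implies $\alpha\hat s\le1$. The lower bound in \eqref{eq:excess} then gives $(1-\alpha\hat s)g^2/\kappa\le4\delta$, by continuity also if $\hat s=0$. Since $|S|/(\alpha N)\to1$ in probability, the first claim follows.

For the second, fix a combination $P$ of $1$ and loops with $\sup|f-P|\le\varepsilon/2$. The corresponding combination of the curves \eqref{eq:curve} is a polynomial of bounded degree, uniformly bounded on $[0,1]$. It is therefore uniformly Lipschitz there. Evaluate its estimator at $\hat s$, with $r$ so large that it exceeds the lengths in $P$ and that $1-\alpha\hat s$ causes an error of at most $\varepsilon/2$. Then $\gamma_0=1-1/r$ suffices.
\end{proof}

\subsection{Decay of perturbations}
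\label{s:decay}

\begin{theorem}
\label{t:decay}
Let $m_k=(\|M^k\|_F^2/N)^{1/(2k)}$.
\begin{enumerate}
\item[(a)] Let $\gamma>1/2$ and $g_0>0$. For each fixed $k\ge1$ there is an estimator $\hat m_k$, which uses none of $N$, $\alpha$ and $\sigma^2$, such that $|\hat m_k-m_k|\le c_3/k+o_{\rm P}(1)$, uniformly over networks with $g\ge g_0$. The constant $c_3$ depends only on $\kappa$ and $g_0$.
\item[(b)] Let $n\le N^{1/2-c}$ for some $c>0$, and let $T\le\exp(N^{o(1)})$. For every $m\in(0,\mu)$ there is a network with $g=m$ and $m_k=m$ for all $k$, whose recording is within $o(1)$ in TV of standard white noise.
\end{enumerate}
\end{theorem}

\begin{proof}
(a) Let $a_k$ and $b_k$ be the sums of the squared diagonal and off-diagonal entries of $C_k$, divided by $N$. For $w=(k,-k)$ we have $\ell_w(\beta)=a_k+\beta b_k$. Write $\hat\ell_w(s)=\hat a_k+s\hat b_k$. By Theorem~\ref{t:loops}, $\hat a_k-a_k$ and $\hat b_k/\alpha-b_k$ tend to zero in probability. As in MR estimation \cite{WP}, the unknown factor is the same at all lags. It cancels in
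\[
\hat m_k=\Big|\hat a_k+\frac{\hat b_k}{\hat b_0+\hat b_1}\Big|^{1/(2k)} .
\]
Let $G$ be the diagonal matrix with entries $C_1(i,i)/C_0(i,i)\in[-1,1]$. The matrix $(M-G)C_0=C_1-GC_0$ has zero diagonal. Hence $g\le\|M-G\|_F/\sqrt N\le\kappa(\sqrt{b_0}+\sqrt{b_1})$, and so $g_0^2/(2\kappa^2)\le b_0+b_1\le2\kappa^2$. Also, $C_k=M^kC_0$ shows that $a_k+b_k$ is within a factor $\kappa^2$ of $m_k^{2k}$. Thus $a_k+b_k/(b_0+b_1)$ is within a constant factor of $m_k^{2k}$. Take $2k$-th roots, and use that $m_k$ is bounded by Lemma~\ref{l:decay}.

(b) Take the centered Gaussian network with $C_0=I$ in which $M$ is $m$ times the cyclic shift. Its spectrum lies between $(1-m)/(1+m)$ and the reciprocal of that number. The probability that two recorded units lie within distance $K$ on the ring is at most $NK\alpha^2\to0$. Otherwise, the profile on $S$ is that of white noise, and Lemma~\ref{l:tools}(a) applies.
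\end{proof}

In (b), all units are equivalent, and the summed activity is a PAR with branching ratio $m$. This does not contradict the consistency theorem of \cite{WP}. That theorem lets $T\to\infty$ for a fixed system, and assumes that the samples at different times are independent given the summed activity. Fixed electrodes on a ring do not satisfy this assumption.

\end{document}
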